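\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\En}{\mathcal E}
\newcommand{\SET}{\mathrm{SET}}
\newcommand{\FREQ}{\mathrm{FREQ}}
\DeclareMathOperator{\expect}{E}
\DeclareMathOperator{\prob}{P}

\begin{document}

\title[Attainable Scores in Random Sequence Alignment]{The Set of Attainable Scores in Random Sequence Alignment, up to a Universal Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 60C05; Secondary 60K35, 46E30, 92D20}
\keywords{Sequence alignment, convex geometry, last passage percolation, Lorentz spaces}

\begin{abstract}
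Two independent i.i.d.\ sequences over a finite alphabet and two scoring functions $S$ and $T$ define a limiting convex set $\SET_{S,T}$ of rescaled alignment scores. We identify this set up to a dilation about the score of the all-gap alignment, by a factor that does not depend on the alphabet, the letter distribution or the scoring functions. More generally, for $m$ independent i.i.d.\ sequences of any common length, we describe the expected frequencies of aligned letter combinations that alignments can produce, up to a factor depending only on $m$. The description consists of explicit inequalities for each subfamily of the sequences. Its dual form gives, for every scoring function, the order of the expected excess of the optimal score over the all-gap score.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

To judge whether an alignment of two sequences is evidence of homology, one has to know what alignments of unrelated sequences can look like. Hauser, Matzinger and Popescu \cite{HMP}, continuing \cite{HM}, express this through a planar convex set. They evaluate every alignment of two independent random sequences under two scoring functions $S$ and $T$, and show that the convex hull of the rescaled pairs of scores has a deterministic limit $\SET_{S,T}$. The geometry of this limit governs the $T$-score of $S$-optimal alignments. The set is obtained by superadditivity, which gives no formula for it.

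In this paper we ask whether $\SET_{S,T}$ can be read off from $S$, $T$ and the letter distribution, with an error that stays bounded over all alphabets and all scoring functions. An exact formula would contain the unknown Chv\'atal--Sankoff constants \cite{CS}. We show that there is a formula which is correct up to a universal factor. It extends to any number of sequences and to every finite length, with a factor depending only on the number of sequences. We fix the notation in this generality, then discuss earlier work and state the results.

\subsection{Alignments and their Weights}

Let $\A$ be a finite alphabet, let $m\ge2$, and write $[1,m]=\{1,\dots,m\}$. Given $m$ words over $\A$, a \emph{column} is a choice of one position in each word. Its \emph{type} is the vector $a\in\A^m$ of letters at these positions. An \emph{alignment} is a list of columns, possibly empty, whose positions increase strictly in every word. All other letters are regarded as aligned with gaps. For $W:\A^m\to\RR$, the \emph{weight} of an alignment is the sum of $W$ over the types of its columns.

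For $m=2$ these are the alignments of \cite{HMP}. If $R$ is a symmetric scoring function on the alphabet augmented by the gap symbol $G$, put
\[
W_R(a_1,a_2):=R(a_1,a_2)-R(a_1,G)-R(G,a_2).
\]
The $R$-score of an alignment is its $W_R$-weight plus the $R$-score of the empty, or \emph{all-gap}, alignment.

For $m\ge3$ one may also allow columns that involve only some of the words. The optimal weight then lies between the maximum and the sum of the optimal weights of the subfamilies of words, so our results give its order as well.

\subsection{Random Sequences and Attainable Frequencies}

Take $m$ independent words of length $n$, the $i$-th having i.i.d.\ letters with a law $p_i$ that charges every letter. Let $L_n(W)$ be the largest weight of an alignment, and set
\[
\lambda_n(W):=\frac{\expect L_n(W)}{n},\qquad
\lambda_\infty(W):=\lim_{n\to\infty}\lambda_n(W)=\sup_n\lambda_n(W).
\]
The last equality holds by superadditivity. Each $\lambda_n$ is increasing and sublinear in $W$. Since columns of negative weight can be dropped, $\lambda_n(W)=\lambda_n(W^+)$. With $\langle W,\mu\rangle=\sum_aW(a)\mu(a)$, the function $\lambda_n$ is the support function of
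\[
\FREQ_n:=\bigl\{\mu\in\RR^{\A^m}:\ \langle W,\mu\rangle\le\lambda_n(W)\text{ for all }W\bigr\},\qquad n\in\NN\cup\{\infty\}.
\]
For finite $n$, a vector $\mu$ belongs to $\FREQ_n$ exactly when some randomised rule for aligning the words produces on average $n\mu(a)$ columns of each type $a$.

In the setting of \cite{HMP} we have $m=2$ and $p_1=p_2=p$. Let $X,Y$ be independent letters of law $p$. The limiting rescaled optimal $R$-score is
\[
\lambda_R=2\expect R(X,G)+\lambda_\infty(W_R),
\]
and $\SET_{S,T}$ has support function $(\alpha,\beta)\mapsto\lambda_{\alpha S+\beta T}$. Hence
\begin{equation}\label{e:image}
\SET_{S,T}=z_{S,T}+\Psi_{S,T}(\FREQ_\infty),
\end{equation}
where $z_{S,T}:=(2\expect S(X,G),2\expect T(X,G))$ and $\Psi_{S,T}(\mu):=(\langle W_S,\mu\rangle,\langle W_T,\mu\rangle)$.

\subsection{The Problem Setting and Earlier Work}

By \eqref{e:image}, our task is to describe $\FREQ_\infty$. For two words this is, up to an affine map, the limit set introduced in \cite{HM}. Its extent in one direction is known asymptotically. For uniform letters on a large alphabet, the constant for longest common subsequences was found by Kiwi, Loebl and Matou\v sek \cite{KLM}, and Kiwi and Soto \cite{KS} treated several words.

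An optimal alignment is a last passage path, and the closest results concern last passage percolation with \emph{independent} weights. Martin \cite{Martin} gave a sufficient condition for linear growth. Ganguly, Ginsburg and Nam \cite{GGN} showed that a finite second moment is not sufficient in the plane. Baslingker, Spivak and Vir\'ag \cite{BSV1,BSV2} recently determined the shape function up to constants and found the exact condition for linear growth in every dimension, together with finite size bounds. The term $J=[1,m]$ in Theorem \ref{t:2} below is the counterpart of their results, and we claim no novelty for the multiscale mechanism behind it.

What is new here is the effect of dependence. The $n^m$ weights of an alignment problem are functions of only $mn$ letters, and the law of one weight no longer determines the order of the optimum. For example, on $q$ equiprobable letters the weights $\mathbf 1\{a_1=a_2\}$ and $\mathbf 1\{a_1=b\}$, with $b$ fixed, have the same law. Their limiting scores have orders $q^{-1/2}$ and $q^{-1}$. We find all the obstructions that dependence creates: they are the ones already present in some subfamily of the words.

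\subsection{Statement of the Main Results}

Throughout, $c$ and $C$ are positive constants that depend only on $m$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. The letters $I,J$ denote nonempty subsets of $[1,m]$.

Let $a_J$ be the restriction of a type $a$ to $J$, and let $p_J$ be the product of the laws $p_i$, $i\in J$. For a nonnegative measure $\mu$ on $\A^m$, let $\mu_J$ be its marginal on $\A^J$, and put $h_J:=\mu_J/p_J$. For $|J|\ge2$ define the \emph{energy}
\[
\En_J(\mu):=\sum_{b,b'\in\A^J}\min\bigl(h_J(b),h_J(b')\bigr)^{2/(|J|-1)}\mu_J(b)\,\mu_J(b').
\]
The explicit set with which we compare $\FREQ_n$ is
\[
K_n:=\bigl\{\mu\ge0:\ h_J\le n^{|J|-1}\text{ for all }J,\quad \En_J(\mu)\le1\text{ for all }|J|\ge2\bigr\}.
\]
We put $K_\infty:=\bigcup_nK_n$. In $K_\infty$, the first group of conditions reduces to $\mu_{\{i\}}\le p_i$, which says that no letter is used more often than it occurs.

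\begin{theorem}\label{t:1}
For every finite alphabet, all letter laws $p_1,\dots,p_m$ as above and every $n\in\NN\cup\{\infty\}$,
\[
c\,K_n\subset\FREQ_n\subset C\,K_n.
\]
\end{theorem}

None of the energy conditions can be omitted. Take $q$ equiprobable letters, fix $J$ with $|J|\ge2$, and spread a mass $t$ uniformly over the types whose letters in $J$ coincide. If $|I|\ge2$ and $I$ meets $J$, then $\En_I\le1$ reads $t\le q^{-(|I\cap J|-1)/|I|}$. The other conditions defining $K_\infty$ read $t\le1$. The condition for $I=J$ is therefore stronger than all the others by a power of $q$.

For the dual statement, let $V:\A^J\to[0,\infty)$ and set
\[
\|V\|_J:=\Bigl(\int_0^\infty s\,t^{s-1}\,p_J(V>t)^{s/d}\,dt\Bigr)^{1/s},\qquad d=|J|,\quad s=\frac{2d}{d+1}.
\]
This is a constant multiple of the Lorentz norm of $L^{d,s}$. It satisfies the triangle inequality because $1\le s\le d$; see \cite[Chapter 4, Theorem 4.3]{BS}. For $d=1$ it is the mean of $V$. Define
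\[
\Phi_n(W):=\inf\sum_J\Bigl(\|V_J\|_J+n^{|J|-1}\langle U_J,p_J\rangle\Bigr),
\]
where the infimum is over all $U_J,V_J:\A^J\to[0,\infty)$ such that
\[
W(a)\le\sum_J\bigl(U_J(a_J)+V_J(a_J)\bigr)\qquad\text{for all }a.
\]
For $n=\infty$ the functions $U_J$ are omitted. Expressions with one term for each subset of the coordinates are familiar from moment inequalities for $U$-statistics \cite{GLZ}.

\begin{theorem}\label{t:2}
In the setting of Theorem \ref{t:1}, we have $\lambda_n(W)\asymp\Phi_n(W)$ for every $W:\A^m\to\RR$.
\end{theorem}

For two words we obtain the answer to our question.

\begin{corollary}\label{c:1}
Let $m=2$ and $p_1=p_2$. For all symmetric scoring functions $S,T,R$, and with absolute constants,
\[
z_{S,T}+c\,\Psi_{S,T}(K_\infty)\subset\SET_{S,T}\subset z_{S,T}+C\,\Psi_{S,T}(K_\infty),
\]
and $\lambda_R-2\expect R(X,G)$ is of the same order as
\[
\inf_{f:\A\to[0,\infty)}\Bigl\{\expect f(X)+\Bigl(\int_0^\infty t^{1/3}\prob\bigl[W_R(X,Y)-f(X)-f(Y)>t\bigr]^{2/3}dt\Bigr)^{3/4}\Bigr\}.
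\]
\end{corollary}

The following examples show how the theorems are evaluated.

\begin{corollary}\label{c:2}
\begin{enumerate}
\item[(a)] For $m$ words with an arbitrary common letter law $p$, the limiting rescaled length of the longest common subsequence is $\asymp(\sum_bp(b)^m)^{1/m}$.
\item[(b)] For two words on $q\ge4$ equiprobable letters, let $D=\lfloor\log_4q\rfloor$. There are $D$ symmetric scoring functions whose joint limit set of scores lies between $c$ and $C$ times $\{x\in[0,\infty)^D:\sum_kx_k^4\le1\}$.
\item[(c)] In the setting of \textup{(b)}, the largest value of $\lambda_R$ over symmetric $R$ with Frobenius norm $1$ and zero gap scores is $\asymp(\ln q)^{1/4}/q$.
\end{enumerate}
\end{corollary}

The constants in these statements are not sharp. In particular, the results do not determine local features of $\SET_{S,T}$, such as its curvature.

\section{Preliminary Results and their Proofs}

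It is convenient to give the letters continuous positions. Let $\Pi$ be a Poisson process on $[1,m]\times[0,n]\times\A$ in which the points of word $i$ with letter $b$ arrive at rate $p_i(b)$. Reading the points in order gives $m$ independent i.i.d.\ words with Poisson$(n)$ lengths. Let $\tilde L_n(W)$ be their optimal weight. We use the Mecke formula \cite[Theorem 4.4]{LP}.

\begin{theorem}\label{t:mecke}
Let $\Pi$ be a Poisson process with finite nonatomic intensity measure $\sigma$. For measurable $F\ge0$,
\[
\expect\sum F(z_1,\dots,z_t,\Pi)=\int\expect F\bigl(z_1,\dots,z_t,\Pi\cup\{z_1,\dots,z_t\}\bigr)\,\sigma(dz_1)\cdots\sigma(dz_t),
\]
where the sum is over all lists of $t$ distinct points of $\Pi$.
\end{theorem}

\begin{lemma}\label{l:poisson}
For $W\ge0$ we have $\expect\tilde L_n(W)\le2^mn\lambda_n(W)$, and $\tilde L_n(W)/n\to\lambda_\infty(W)$ in probability.
\end{lemma}

\begin{proof}
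Condition on the lengths $N_i$, and cut word $i$ into $\lceil N_i/n\rceil$ blocks of length at most $n$. Sorting the columns of an alignment by the blocks they meet gives
\[
\expect[\tilde L_n\mid N_1,\dots,N_m]\le\expect[L_n]\prod_i\lceil N_i/n\rceil.
\]
The first claim follows from $\expect\lceil N_i/n\rceil\le2$.

Adding or changing one letter alters the optimum by at most $\max W$. Thus $L_n$ has variance $O(n)$ by the Efron--Stein inequality, and under the natural coupling $|\tilde L_n-L_n|\le\max W\sum_i|N_i-n|$. This proves the second claim.
\end{proof}

We turn to the upper bound. An alignment that collects many columns of rare types must bend at the scale of their spacing, and a monotone curve cannot bend much at many scales. We measure bending by a version of the $\beta$-numbers of Jones \cite{Jones}.

In the next two lemmas $n$ is a power of two. For $x\in[0,n]^m$, put $u=\frac1m\sum_ix_i$ and $v=(x_i-u)_{i<m}$. Given an alignment of the Poisson words, join $(0,\dots,0)$, its columns and $(n,\dots,n)$ by segments. This curve is the graph $v=f(u)$ of a function $f:[0,n]\to\RR^{m-1}$ with $f(0)=f(n)=0$ and $|f'|\le C$.

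Let $r$ and $\ell$ range over the numbers $2^j\le n$, $j\in\ZZ$. Let $f_r$ be the linear interpolation of $f$ at the multiples of $r$, and define
\[
g_\ell:=f_{\ell/2}-f_\ell,\qquad
\delta_\ell:=\Bigl(\frac1n\int_0^n|g_\ell'|^2\Bigr)^{1/2},\qquad
\beta_r:=\sum_\ell\min\Bigl(\frac\ell r,\frac r\ell\Bigr)^{1/2}\delta_\ell.
\]
The functions $g'_\ell$ are orthogonal and sum to $f'$, so $\sum_\ell\delta_\ell^2\le C$. By Young's convolution inequality, every alignment satisfies
\begin{equation}\label{e:beta}
\sum_r\beta_r^2\le C.
\end{equation}

\begin{lemma}\label{l:rough}
Fix a nonempty set $E\subset\A^m$ and a power of two $r$, and let $\rho=p_{[1,m]}(E)$. With probability tending to $1$ as $n\to\infty$, every alignment with at least $n/r$ columns of type in $E$ satisfies
\[
r^{-m}\le C\rho\,\beta_r^{m-1}.
\]
\end{lemma}

\begin{proof}
Put $N=n/r$ and let $w>0$. Suppose that an alignment has $\beta_r\le w/r$, so that $n\beta_r\le Nw$, and that it has $N$ columns $(u_j,v_j)$ of type in $E$, where $u_1<\dots<u_N$.

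We first encode $f_r$. Extend all functions by zero outside $[0,n]$. Since $g'_\ell$ is constant on intervals of length $\ell/2$, its total variation is at most $(4/\ell)\int|g'_\ell|\le4n\delta_\ell/\ell$. From $f_r=\sum_{\ell>r}g_\ell$ we get
\[
\sum_{j=0}^{N-1}\bigl|f((j+1)r)-2f(jr)+f((j-1)r)\bigr|\le4n\beta_r\le4Nw.
\]
Round each $f(jr)$ to a nearest point $wz_j$ of $w\ZZ^{m-1}$, and let $\varphi$ interpolate the rounded values linearly. Then $|\varphi-f_r|\le Cw$. Since $z_{-1}=z_0=0$, the second differences of $(z_j)$ determine $\varphi$. They form an integer vector of dimension $(m-1)N$ and $\ell^1$-norm at most $CN$. Hence $\varphi$ belongs to a deterministic family of at most $C^N$ functions.

Next we encode the columns relative to $\varphi$. Put $u_0=0$. As $g_\ell$ vanishes at the multiples of $\ell$, its increment over $[u_{j-1},u_j]$ is the integral of $g_\ell'$ over a subset of length at most $2\ell$. Two applications of the Cauchy--Schwarz inequality give
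\[
\sum_{j=1}^N|g_\ell(u_j)-g_\ell(u_{j-1})|\le(2\ell Nn)^{1/2}\delta_\ell=n(2\ell/r)^{1/2}\delta_\ell.
\]
Sum this over $\ell\le r$, using $f-f_r=\sum_{\ell\le r}g_\ell$. With $e_j:=v_j-\varphi(u_j)$ and $e_0:=0$, we obtain
\begin{equation}\label{e:increments}
\sum_{j=1}^N|e_j-e_{j-1}|\le CNw.
\end{equation}

For a given $\varphi$, the possible vectors $(u_j)$ fill a volume $n^N/N!\le(Cr)^N$. The vectors $(e_j)$ satisfying \eqref{e:increments} fill a volume of at most $(Cw)^{(m-1)N}$, by the formula for the volume of an $\ell^1$-ball. The $mN$ points of the $N$ columns are distinct, so Theorem \ref{t:mecke} applies. It bounds the expected number of such lists of columns by $(C_1\rho\,r\,w^{m-1})^N$, where $C_1$ depends only on $m$.

Choose $w$ so that $C_1\rho\,r\,w^{m-1}=1/2$. With probability at least $1-2^{-N}$, every alignment in the statement then has $\beta_r>w/r$. This is the claimed inequality.
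\end{proof}

\begin{lemma}\label{l:upper}
If $V:\A^J\to[0,\infty)$ and $W(a)=V(a_J)$, then $\lambda_\infty(W)\le C\|V\|_J$.
\end{lemma}

\begin{proof}
For $|J|=1$ this holds because each letter is used at most once. Otherwise, an alignment of all the words restricts to an alignment of the words in $J$, so we may assume that $J=[1,m]$.

For $k\in\ZZ$ let $E_k=\{V>2^k\}$ and $\rho_k=p_J(E_k)$. With $s=2m/(m+1)$,
\[
V\le\sum_k2^k\mathbf 1_{E_k},\qquad\sum_k\bigl(2^k\rho_k^{1/m}\bigr)^s\le2\|V\|_J^s.
\]
Fix $\eta\in(0,1)$. With probability tending to $1$, all words have length at most $2n$, and the conclusion of Lemma \ref{l:rough} holds for all nonempty $E$ and all $r\in[1/2,2/\eta]$. Work on this event, and consider an alignment with $ny_k$ columns of type in $E_k$.

The indices with $y_k<\eta$ contribute at most $2\eta\max V$ to $\sum_k2^ky_k$. Group the other indices by the power of two $r$ with $1/r\le y_k<2/r$, and let $k(r)$ be the largest index in each nonempty group. By Lemma \ref{l:rough}, this group contributes at most
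\[
4\cdot2^{k(r)}/r\le C\,2^{k(r)}\rho_{k(r)}^{1/m}\,\beta_r^{(m-1)/m}.
\]
The indices $k(r)$ are distinct, and the exponent conjugate to $s$ is $2m/(m-1)$. H\"older's inequality and \eqref{e:beta} therefore give
\[
\tilde L_n(V)/n\le C\|V\|_J+2\eta\max V.
\]
Apply Lemma \ref{l:poisson} and let $\eta\to0$.
\end{proof}

The next lemma passes from norms to energies. We use that, for disjoint sets $A_k\subset\A^J$ and numbers $t_k\ge0$,
\begin{equation}\label{e:disjoint}
\Bigl\|\sum_kt_k\mathbf 1_{A_k}\Bigr\|_J^s\le\sum_k\bigl(t_k\,p_J(A_k)^{1/d}\bigr)^s.
\end{equation}
This follows from the definition of the norm, since $x\mapsto x^{s/d}$ is subadditive.

\begin{lemma}\label{l:dual}
Let $d=|J|\ge2$ and $\mu\ge0$. If $\langle V,\mu_J\rangle\le\|V\|_J$ for all $V\ge0$, then $\En_J(\mu)\le C$.
\end{lemma}

\begin{proof}
Let $A_k=\{2^k\le h_J<2^{k+1}\}$ and $\eta_k=2^{k/(d-1)}\mu_J(A_k)$. Then
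\[
\En_J(\mu)\le4\sum_{k,l}2^{-|k-l|/(d-1)}\eta_k\eta_l\le C\sum_k\eta_k^2.
\]
Take $V=\sum_k2^{k/(d-1)}\eta_k\mathbf 1_{A_k}$, so that $\langle V,\mu_J\rangle=\sum_k\eta_k^2$. We have $p_J(A_k)\le2^{-kd/(d-1)}\eta_k$, and \eqref{e:disjoint} gives $\|V\|_J^s\le\sum_k\eta_k^2$. Since $s>1$, the hypothesis forces $\sum_k\eta_k^2\le1$.
\end{proof}

We now come to the main step, the construction of an alignment with prescribed frequencies. Starting from the diagonal, we bend a curve by adding tent functions, and we stop refining it where it has become steep. This device goes back at least to Shor \cite{Shor}. Our difficulty is that the same letters are examined at every scale, so there is no independence between the stages. We replace independence by the fact that deleting unused letters does not change the outcome.

For the rest of this section, fix a finite $n$, a nonzero $\mu\in64^{-m}K_n$ and a number $\epsilon\in(0,1)$. Only types with $\mu(a)>0$ are considered. The \emph{width} $w(a)=2^{k(a)}$ is the least power of two such that
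\begin{equation}\label{e:width}
h_J(a_J)\le w(a)^{|J|-1}\qquad\text{for all }J.
\end{equation}
For $|J|=1$ this inequality holds automatically. We call $k(a)\in\ZZ$ the \emph{level} of $a$. For each level $k$ that occurs, put
\[
\sigma_k:=\mu(w=2^k),\qquad M_k:=\mu(w\ge2^k),\qquad r_k:=(M_k+4/n)^{-1}.
\]

\begin{lemma}\label{l:scales}
We have $2^k/r_k\le1/4$ for every level $k$, and $\sum_k\sigma_k4^k/r_k\le1/16$.
\end{lemma}

\begin{proof}
By definition, $w(a)<2\max_{|J|\ge2}h_J(a_J)^{1/(|J|-1)}$. Since $\mu\in64^{-m}K_n$, this gives $w\le n/32$. It also gives
\[
\mu(w>t)\le\sum_{|J|\ge2}\mu_J\bigl(h_J^{1/(|J|-1)}>t/2\bigr).
\]
Each energy is at most $64^{-2m}$, so
\[
\sum_{a,a'}\min(w(a),w(a'))^2\mu(a)\mu(a')=\int_0^\infty2t\,\mu(w>t)^2dt\le2^{m+2}\sum_{|J|\ge2}\En_J(\mu)\le\frac1{64}.
\]
Consequently $2^kM_k\le1/8$ and $\sum_k4^k\sigma_kM_k\le1/64$. The first claim follows from $4\cdot2^k/n\le1/8$. The second follows from
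\[
\frac4n\sum_k\sigma_k4^k\le\frac1{2n}\sum_k2^k\le\frac1{32}.\qedhere
\]
\end{proof}

A \emph{candidate} is a column of the Poisson words whose type $a$ has $\mu(a)>0$. We now describe its positions $x\in[0,n]^m$ by the \emph{time} $u=x_1$ and the \emph{offset} $v=(x_i-x_1)_{i\ge2}$. This change of variables has Jacobian $1$. Given $\Pi$, each candidate tosses an independent coin with success probability
\[
\theta(a):=\frac{\epsilon\,h_{[1,m]}(a)}{(2w(a))^{m-1}}\le\epsilon.
\]
The choice is made so that
\begin{equation}\label{e:rate}
p_{[1,m]}(a)\,\theta(a)\,(2w(a))^{m-1}=\epsilon\mu(a).
\end{equation}
When Theorem \ref{t:mecke} adds points to $\Pi$, the old candidates keep their coins and the new ones receive independent coins.

The procedure maintains a function $f=(f_2,\dots,f_m):[0,n]\to\RR^{m-1}$ and a finite set of \emph{knots}, between which $f$ is affine. Initially $f=0$, and the knots are $0$ and $n$. The candidates are examined by decreasing level, within a level by increasing time, and then by lexicographic order of the offsets. A candidate $(u,v)$ of level $k$ is \emph{accepted} if its coin succeeds and it passes three tests:
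\begin{enumerate}
\item[(T1)] the interval $[u-r_k,u+r_k]$ contains no knot;
\item[(T2)] $|f'(u)|_\infty\le1/4$;
\item[(T3)] $|v-f(u)|_\infty\le2^k$.
\end{enumerate}
In that case we add to $f$ the tent
\[
t\mapsto(v-f(u))\,\bigl(1-|t-u|/r_k\bigr)^+,
\]
and $u-r_k$, $u$ and $u+r_k$ become knots. A rejected candidate changes nothing. Call a time $u$ \emph{steep} if $|f'(u)|_\infty>1/4$ at some stage of the run.

\begin{lemma}\label{l:run}
The procedure has the following properties.
\begin{enumerate}
\item[(i)] At every stage, the functions $\gamma_1(t)=t$ and $\gamma_i(t)=t+f_i(t)$, $i\ge2$, are bijections of $[0,n]$ with slopes in $[1/2,3/2]$. The accepted candidates lie on the curve $\gamma$ and form an alignment. In particular, no two of them share a point.
\item[(ii)] Once all candidates of level greater than $k$ have been examined, $f$ changes by at most $2^{k+1}$ in the uniform norm during the rest of the run.
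\item[(iii)] The set of steep times has measure at most $32m\sum4^k/r_k$, where the sum is over the accepted candidates and $k$ denotes their level.
\item[(iv)] If some points belong to no candidate accepted before a given stage, deleting them from $\Pi$ does not change the acceptances before that stage.
\end{enumerate}
\end{lemma}

\begin{proof}
By (T1), the support of a new tent contains neither $0$, nor $n$, nor the time of an earlier accepted candidate, and $f$ is affine on it. By (T2), (T3) and Lemma \ref{l:scales}, the slopes of the new $f_i$ are at most $1/2$ in absolute value. The accepted candidates thus lie, at distinct times, on a curve with strictly increasing coordinates. This proves (i).

Two tents of the same level have disjoint supports, since otherwise the later support would contain an endpoint of the earlier one. Summing the heights $2^l$ over $l\le k$ gives (ii).

The derivative of a new tent is supported in one interval between old knots and has integral zero. For a fixed run, the successive derivatives $f'$ therefore form a martingale on $[0,n]$ with respect to the partitions by knots. A tent of level $k$ adds at most $2m4^k/r_k$ to $\int|f'|^2$. Doob's maximal inequality gives (iii).

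Finally, the deletion in (iv) removes only rejected candidates from that part of the run.
\end{proof}

Let $\gamma$ now denote the final curve. The \emph{clock} of a point of word $i$ at position $y$ is $\gamma_i^{-1}(y)$. All points of an accepted candidate have its time as their clock. For a type $a$, let $Z_I(a,u)$ be the number of ways to choose, for each $i\in I$, a point of word $i$ with letter $a_i$ and with clock within $18w(a)$ of $u$. The next lemma shows that steering the curve does not bring too many of these partial columns close to it.

\begin{lemma}\label{l:moments}
For measurable $A\subset[0,n]\times\A^m$, the expected number of accepted candidates whose time and type lie in $A$ is at most $\epsilon\,(\mathrm{Leb}\otimes\mu)(A)$. Moreover,
\[
\expect Z_I(a,u)\le C\,p_I(a_I)\,w(a)^{|I|}.
\]
\end{lemma}

\begin{proof}
Let $H$ be the list of accepted candidates. Let $H_{k,u}$ consist of those of level greater than $k$, together with those of level $k$ and time less than $u$.

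Add to $\Pi$ the $m$ points of a candidate with time $u$ and type $a$. If it is accepted, no other accepted candidate contains any of these points. By Lemma \ref{l:run}(iv), the candidates accepted before it are then exactly the list $H_{k(a),u}$ of the run on $\Pi$. Its coin must have succeeded, and by (T3) its offset lies in a cube of volume $(2w(a))^{m-1}$ determined by that list. Theorem \ref{t:mecke} and \eqref{e:rate} now give, for $F\ge0$,
\begin{equation}\label{e:compensator}
\expect\sum_{\text{accepted}}F(H_{k(a),u},u,a)\le\epsilon\sum_a\mu(a)\int_0^n\expect F(H_{k(a),u},u,a)\,du.
\end{equation}
The first claim is a special case.

Next, count the lists of $t$ distinct accepted candidates, in order of acceptance, whose $j$-th member has its time and type in a given set $A_j$. Apply \eqref{e:compensator} to the last member and use $H_{k,u}\subset H$. By induction, the expected count is at most $\prod_j\epsilon(\mathrm{Leb}\otimes\mu)(A_j)$. If the order of acceptance is not prescribed, the bound is multiplied by $t!$.

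A choice counted by $Z_I(a,u)$ splits $I$ as follows. A set $Q_0$, possibly empty, indexes the chosen points that belong to no accepted candidate. The other indices form classes $Q_1,\dots,Q_t$, according to the accepted candidate that contains the point. Fix such a splitting and write $w=w(a)$.

Apply Theorem \ref{t:mecke} to the points indexed by $Q_0$. When these added points remain unused, the list $H$ and the curve $\gamma$ are those of the run on $\Pi$, by Lemma \ref{l:run}(iv). The clock condition then confines each of them to an interval of length at most $54w$. Using the previous paragraph for the other classes, we find that this splitting contributes at most
\[
\prod_{i\in Q_0}\bigl(54w\,p_i(a_i)\bigr)\cdot t!\prod_{j=1}^t\bigl(36w\,\epsilon\,\mu_{Q_j}(a_{Q_j})\bigr).
\]
By \eqref{e:width}, $\mu_Q(a_Q)\le p_Q(a_Q)w^{|Q|-1}$ for every class $Q$. The contribution is thus at most $Cp_I(a_I)w^{|I|}$, and there are at most $C$ splittings.
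\end{proof}

\begin{lemma}\label{l:lower}
If $\epsilon$ is a sufficiently small constant depending only on $m$, then for every type $a$ the expected number of accepted candidates of type $a$ is at least $\epsilon n\mu(a)/4$.
\end{lemma}

\begin{proof}
Fix $a$, let $k=k(a)$, and run the procedure on $\Pi$. Call a time $u\in[0,n]$ \emph{good} if it is not steep and is at distance more than $r_k$ from $0$, from $n$, and from every knot created at a level $\ge k$.

By Lemmas \ref{l:scales}, \ref{l:run}(iii) and \ref{l:moments}, the steep times have expected measure at most $2m\epsilon n$. The two endpoints exclude a measure of at most $2r_k\le n/2$. The other knots exclude an expected measure of at most $6r_k\cdot\epsilon nM_k\le6\epsilon n$. Therefore
\begin{equation}\label{e:good}
\int_0^n\prob[u\text{ is good}]\,du\ge(1/2-C\epsilon)n.
\end{equation}

Condition on $\Pi$ and its coins. Let $u$ be good, and let $v$ satisfy (T3) for the function built from $H_{k,u}$. For that function, $(u,v)$ passes all three tests. Adding its tent would give a curve as in Lemma \ref{l:run}(i), so the corresponding positions $x$ lie in $[0,n]^m$. Add to $\Pi$ the $m$ points with positions $x$ and letters $a$, and suppose that the coin of this candidate succeeds. Call every other candidate that contains an added point a \emph{rival}. Our candidate is accepted unless a rival is accepted before it.

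Suppose that this happens, and consider the first accepted rival. Let it have positions $x'$, time $u'$, type $a'$ and width $w'=w(a')$. Since it is examined earlier, $w'\ge w(a)$. Up to its acceptance, the run agrees with the run on $\Pi$. By (T3) and Lemma \ref{l:run}(ii), the final curve $\gamma$ of the run on $\Pi$ satisfies
\[
|x_i'-\gamma_i(u')|\le3w',\qquad|x_i-\gamma_i(u)|\le3w(a)\le3w'\qquad\text{for all }i.
\]
Let $J$ be the set of words in which the rival uses the added point. Both $J$ and $I=[1,m]\setminus J$ are nonempty, and $a'_J=a_J$. Each $\gamma_i^{-1}$ is $2$-Lipschitz. A coordinate in $J$ therefore gives $|u-u'|\le12w'$, and hence the points of the rival in the words of $I$ have clocks within $18w'$ of $u$. So these points form one of the choices counted by $Z_I(a',u)$ in the run on $\Pi$.

The coins of the rivals are independent of everything on which we have conditioned. The conditional probability that a rival is accepted before our candidate is thus at most
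\[
B(u):=\sum_{J\ne[1,m]}\ \sum_{a':\,a'_J=a_J}\theta(a')\,Z_{[1,m]\setminus J}(a',u),
\]
which does not depend on $v$. By Lemma \ref{l:moments}, and then by \eqref{e:width} applied to $a'$,
\begin{equation}\label{e:rivals}
\expect B(u)\le C\epsilon\sum_J\ \sum_{a':\,a'_J=a_J}\frac{\mu(a')}{p_J(a_J)\,w(a')^{|J|-1}}
\le C\epsilon\sum_J\frac{\mu_J(a_J)}{p_J(a_J)\,h_J(a_J)}\le C\epsilon.
\end{equation}

Now apply Theorem \ref{t:mecke}, integrate over $v$, and use \eqref{e:rate}. The expected number of accepted candidates of type $a$ is at least
\[
\epsilon\mu(a)\int_0^n\bigl(\prob[u\text{ is good}]-\expect B(u)\bigr)\,du.
\]
By \eqref{e:good} and \eqref{e:rivals}, the integral is at least $n/4$ when $\epsilon$ is small.
\end{proof}

\section{Proofs of the Main Theorems}

\subsection{Proof of Theorem \ref{t:1}}

\begin{proof}
First let $n$ be finite and $\mu\in64^{-m}K_n$. Lemmas \ref{l:poisson}, \ref{l:run}(i) and \ref{l:lower} give, for every $W$,
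\[
\lambda_n(W)=\lambda_n(W^+)\ge2^{-m-2}\epsilon\,\langle W^+,\mu\rangle\ge2^{-m-2}\epsilon\,\langle W,\mu\rangle.
\]
Hence $cK_n\subset\FREQ_n$. This extends to $n=\infty$, because $K_\infty=\bigcup_nK_n$ and $\FREQ_n\subset\FREQ_\infty$.

For the other inclusion, let $n\in\NN\cup\{\infty\}$ and put
\[
\mathcal B_n:=\{\mu:\ \langle W,\mu\rangle\le\Phi_n(W)\text{ for all }W\}.
\]
If $W(a)=V(a_J)$ with $V\ge0$, then $\lambda_n(W)\le\lambda_\infty(W)\le C\|V\|_J$ by Lemma \ref{l:upper}. If $n$ is finite and $W(a)=U(a_J)$ with $U\ge0$, then summing over all $n^{|J|}$ choices of positions gives $\lambda_n(W)\le n^{|J|-1}\langle U,p_J\rangle$. Since $\lambda_n$ is increasing and sublinear,
\begin{equation}\label{e:half}
\lambda_n\le C\Phi_n,\qquad\text{and so}\qquad\FREQ_n\subset C\mathcal B_n.
\end{equation}

Let $\mu\in\mathcal B_n$. As $\Phi_n(W)=0$ for $W\le0$, we have $\mu\ge0$. Testing with $W(a)=V(a_J)$ gives $\langle V,\mu_J\rangle\le\|V\|_J$ for all $V\ge0$. For $|J|=1$ this says that $h_J\le1$. For $|J|\ge2$ it gives $\En_J(\mu)\le C$, by Lemma \ref{l:dual}. If $n$ is finite, taking $U_J$ to be the indicator of one element of $\A^J$ also gives $h_J\le n^{|J|-1}$. Each energy is homogeneous in $\mu$ of degree at least $2$, so
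\begin{equation}\label{e:BK}
\mathcal B_n\subset CK_n.
\end{equation}
Together with \eqref{e:half}, this completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t:2}}

\begin{proof}
The upper bound is \eqref{e:half}. By the triangle inequality for the norms $\|\cdot\|_J$, the finite function $\Phi_n$ is sublinear. It is therefore the support function of $\mathcal B_n$. By \eqref{e:BK} and Theorem \ref{t:1} we have $\mathcal B_n\subset C\,\FREQ_n$, and hence $\Phi_n\le C\lambda_n$.
\end{proof}

\subsection{Proofs of the Corollaries}

\begin{proof}[Proof of Corollary \ref{c:1}]
The inclusions follow from \eqref{e:image} and Theorem \ref{t:1}. In the definition of $\Phi_\infty(W_R)$, we may replace both $V_{\{1\}}$ and $V_{\{2\}}$ by their sum $f$, at the cost of a factor of at most $2$. The best choice of the remaining function is then
\[
V_{\{1,2\}}(a_1,a_2)=\bigl(W_R(a_1,a_2)-f(a_1)-f(a_2)\bigr)^+.
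\]
Theorem \ref{t:2} gives the formula, since $s=4/3$ when $d=2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:2}]
(a) Let $W$ be the indicator that all $m$ letters agree, and put $\kappa=(\sum_bp(b)^m)^{1/m}$. Then $\|W\|_{[1,m]}=\kappa$, which gives the upper bound.

For the lower bound, let $\mu$ give mass $p(b)^m/\kappa^{m-1}$ to each type $(b,\dots,b)$. Its total mass is $\langle W,\mu\rangle=\kappa$. Since $p(b)\le\kappa$, we have $h_J\le\kappa^{1-|J|}$ for all $J$. Thus $\mu\in K_\infty$, and Theorem \ref{t:1} applies.

(b) Identify $\A$ with $\ZZ/q\ZZ$, and choose disjoint subsets $F_0,\dots,F_{D-1}$ with $|F_k|=4^k$. The set $E_k=\{a_1+a_2\in F_k\}$ has probability $\rho_k=4^k/q$. Let $T_k=\rho_k^{-1/2}\mathbf 1_{E_k}$, with zero gap scores. The joint limit set of scores is the image of $\FREQ_\infty$ under $\mu\mapsto(\langle T_k,\mu\rangle)_k$.

By Lemma \ref{l:upper} and \eqref{e:disjoint}, for all $t_k\ge0$,
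\[
\lambda_\infty\Bigl(\sum_kt_kT_k\Bigr)\le C\Bigl(\sum_kt_k^{4/3}\Bigr)^{3/4}.
\]
The duality between $\ell^{4/3}$ and $\ell^4$ gives the outer inclusion.

Conversely, let $x_k\ge0$ and $\sum_kx_k^4\le1$. Let $\mu$ have density $\sum_kx_kT_k$ with respect to the uniform law, so that $\langle T_k,\mu\rangle=x_k$. Both marginals of $\mu$ are uniform, with total mass $\sum_kx_k\rho_k^{1/2}\le1$. By H\"older's inequality,
\[
\En_{\{1,2\}}(\mu)\le2\sum_{k\le l}2^{k-l}x_kx_l^3\le4.
\]
Hence $\mu/\sqrt2\in K_\infty$, which gives the inner inclusion.

(c) The scoring function $R=\sum_kT_k$ has Frobenius norm $q\sqrt D$, and $\lambda_R\ge cD^{3/4}$ by (b). This gives the lower bound.

If $R$ has Frobenius norm $1$ and zero gap scores, then $R\le1$ and $\expect R(X,Y)^2=q^{-2}$. Split the integral defining the norm at $t=1/q$, and apply H\"older's inequality to the second part:
\begin{align*}
\|R^+\|_{\{1,2\}}^{4/3}
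&\le q^{-4/3}+\frac43\Bigl(\int_0^1t\,\prob[R(X,Y)>t]\,dt\Bigr)^{2/3}\Bigl(\int_{1/q}^1\frac{dt}t\Bigr)^{1/3}\\
&\le Cq^{-4/3}(\ln q)^{1/3}.
\end{align*}
The upper bound now follows from Lemma \ref{l:upper}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BSV1}
J.~Baslingker, D.~Spivak and B.~Vir\'ag.
\newblock The shape function of last passage percolation up to constants.
\newblock {\em arXiv:2611.24319}, 2026.

\bibitem{BSV2}
J.~Baslingker, D.~Spivak and B.~Vir\'ag.
\newblock Sharp integral condition for linear growth of greedy lattice animals.
\newblock {\em arXiv:2611.24341}, 2026.

\bibitem{BS}
C.~Bennett and R.~Sharpley.
\newblock {\em Interpolation of Operators}.
\newblock Academic Press, Boston, 1988.

\bibitem{CS}
V.~Chv\'atal and D.~Sankoff.
\newblock Longest common subsequences of two random sequences.
\newblock {\em J.\ Appl.\ Probability}, 12:306--315, 1975.

\bibitem{GGN}
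S.~Ganguly, V.~Ginsburg and K.~Nam.
\newblock Last passage percolation in hierarchical environments.
\newblock Preprint, 2024.

\bibitem{GLZ}
E.~Gin\'e, R.~Lata{\l}a and J.~Zinn.
\newblock Exponential and moment inequalities for $U$-statistics.
\newblock In {\em High Dimensional Probability II}, pages 13--38. Birkh\"auser, Boston, 2000.

\bibitem{HM}
R.~Hauser and H.~Matzinger.
\newblock Distribution of aligned letter pairs in optimal alignments of random sequences.
\newblock {\em arXiv:1211.5491}, 2012.

\bibitem{HMP}
R.~Hauser, H.~Matzinger and I.~Popescu.
\newblock An upper bound on the convergence rate of a second functional in optimal sequence alignment.
\newblock {\em Bernoulli}, 24(2), 2018. {\em arXiv:1409.7713}.

\bibitem{Jones}
P.W.~Jones.
\newblock Rectifiable sets and the traveling salesman problem.
\newblock {\em Invent.\ Math.}, 102:1--15, 1990.

\bibitem{KLM}
M.~Kiwi, M.~Loebl and J.~Matou\v sek.
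\newblock Expected length of the longest common subsequence for large alphabets.
\newblock {\em Adv.\ Math.}, 197:480--498, 2005.

\bibitem{KS}
M.~Kiwi and J.~Soto.
\newblock On a speculated relation between Chv\'atal--Sankoff constants of several sequences.
\newblock {\em Combin.\ Probab.\ Comput.}, 18:517--532, 2009.

\bibitem{LP}
G.~Last and M.~Penrose.
\newblock {\em Lectures on the Poisson Process}.
\newblock Cambridge University Press, 2018.

\bibitem{Martin}
J.B.~Martin.
\newblock Limiting shape for directed percolation models.
\newblock {\em Ann.\ Probab.}, 32:2908--2937, 2004.

\bibitem{Shor}
P.W.~Shor.
\newblock The average-case analysis of some on-line algorithms for bin packing.
\newblock {\em Combinatorica}, 6:179--200, 1986.

\end{thebibliography}
\end{document}
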